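# When Subspatial Labels Help: Structure Theorems for Fast Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interactive learners face two costs: the number of instances the user must label, and the time needed to choose each of them. Factorized version space algorithms attack the first by collecting several subspatial labels per instance. We ask when feedback of this kind succeeds on every pool, and prove that success forces a factorization. If a class with finitely many possible answers can be learned with $o(N)$ queries on all pools of size $N$, then on each pool it is a decision tree of depth $O(\sqrt{\log N})$ whose tests match one feature of the instance against one feature of the hypothesis. No geometric or product assumption is made, and the depth cannot be reduced to a constant. Consequently, after preprocessing, exact version space bisection takes almost linear time per iteration for every such class. For semialgebraic classifiers we obtain an exact criterion: some finite per-instance feedback gives a sublinear query bound if and only if the decision boundary lies in level sets of finitely many fixed features. No such feedback helps halfplanes, or Gaussian kernel classifiers on two attributes, in the worst case.

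**Keywords:** active learning, version space, factorization, star number, Ramsey theory

## 1. Introduction

A pool-based active learner tries to label a data set while showing the user only a few of its instances. For thresholds on a line, binary search does this with logarithmically many queries. Already for halfplanes, some pools force the learner to query almost everything (Dasgupta, 2005).

Di Palma, Diao and Liu (2020) proposed asking more about each instance. The user breaks a decision into $K$ simpler questions and supplies a *subspatial label* for each, and the learner bisects the resulting factorized version space. Their experiments show large gains. Their guarantees, however, compare the learner with the best strategy for the same feedback. This leaves open whether that strategy is itself fast, and whether some other feedback could succeed where factorization does not. We answer these questions in two settings.

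**Arbitrary Classes.** We first allow any finite set of answers and any dependence among the subspatial labels. We assume only that all answers on every pool can be recovered with a sublinear number of queries. From this we construct a factorization into very simple tests.

**Parameterized Classifiers.** We then fix a family of classifiers and let the feedback be designed freely. The learner now needs to recover only the final labels. For semialgebraic families we determine exactly when some design succeeds.

Our contributions are the following:

1. *A structure theorem for fast learning* (Section 3): Every class learnable with $o(N)$ queries is, on each pool, a tree of depth $O(\sqrt{\log N})$ over match factors. Halfplanes need depth $\Omega(\log N)$. We also construct classes learnable with $O(\log N)$ queries that need depth $\Omega(\log\log N)$.

2. *Few labels imply fast bisection* (Section 4): For such a class, all cut probabilities of $M$ hypotheses on $N$ instances can be computed exactly in time $(M+N)N^{o(1)}$ per iteration, rather than $MN$.

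3. *An exact criterion* (Section 5): A single curved piece of decision boundary defeats every finite per-instance feedback. For semialgebraic families this is the only obstruction. In its absence, finitely many threshold questions give $O(\log N)$ queries.

All statements concern worst-case pools and noiseless answers. Proofs are in Appendix A.

## 2. Related Work

In this section, we place our results among earlier work in active learning and combinatorics.

**Active Learning.** Generalized Binary Search (GBS) is competitive with the optimal strategy (Dasgupta, 2005; Golovin and Krause, 2011). Whether the optimum is logarithmic on all pools is decided by the star number (Hanneke and Yang, 2015; Hanneke, 2024). That criterion forbids a pattern. We describe what the classes avoiding it look like.

**Enriched Queries.** Kane et al. (2017) characterize the power of a given query set by its inference dimension, and learn halfplanes by comparing two instances. Ben-Eliezer et al. (2022) show that signs of derivatives, a form of per-instance feedback, suffice for univariate polynomials and fail for bivariate ones. Kontonis et al. (2024) use questions about regions, and Black et al. (2025) learn halfspaces with boundedly many directions. Our negative result applies to all finite per-instance feedback at once.

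**Structure of Star-Free Relations.** The closest results are the following:

- *Two answers* (Atminas, 2022): A bipartite graph with no large induced matching or co-matching splits into boundedly many blocks, each of which is a threshold class. This settles the binary case. Theorem 6 shows that no bounded threshold description exists with more answers.

- *Semi-equations* (Chernikov and Mennen, 2022): These are relations with no large star for one answer. They include point-line incidences, so that condition alone cannot give our conclusion. Our proof uses all answers together.

- *Semilinear graphs* (Basit et al., 2021; Cardinal and Yuditsky, 2025): Boolean combinations of boundedly many thresholds have near-linear incidence bounds and biclique covers. These results assume a factorization, whereas we derive one. Basit et al. also prove a linearity dichotomy for o-minimal structures as a whole. Our dichotomy concerns a single family.

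**Communication Complexity.** Our trees are protocols with an equality oracle (Chattopadhyay et al., 2019), and our match factors are blocky matrices (Hambardzumyan et al., 2023). Reducing arbitrary queries to order types by Ramsey's theorem, as we do in Section 5, is an established technique; see Fang et al. (2024).

## 3. A Structure Theorem for Fast Learning

In this section, we show that sublinear query complexity forces a factorization. Logarithms are in base 2.

### 3.1 Stars and Query Complexity

Let $\mathcal H$ be a set of functions $\mathcal X\to\mathcal Y$, where $|\mathcal Y|=c\ge2$. We call the elements of $\mathcal Y$ *answers*. With $K$ subspatial labels, $c=2^K$. Querying an instance $x$ of a pool of size $N\geq2$ returns $h^*(x)$, where $h^*\in\mathcal H$ is the target. Hypotheses that agree on the pool are identified.

**Definition 1 (Star index)** *An $a$-star of size $s$ consists of hypotheses $h_1,\dots,h_s$ and instances $x_1,\dots,x_s$ such that*
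$$h_i(x_j)=a\iff i\ne j.$$
*Let $\sigma_a$ be the supremum of the sizes of $a$-stars. The star index is $\sigma=\sum_{a\in\mathcal Y}\sigma_a$.*

The index is finite exactly when the multiclass star number is. The next lemma collects standard facts (Hegedűs, 1995; Hanneke and Yang, 2015) in the form we need.

**Lemma 2**

*(a) Every finite set $S$ of instances has a subset $S_0$ of size at most $\sigma_a$ such that any hypothesis answering $a$ throughout $S_0$ does so throughout $S$. The same holds with instances and hypotheses exchanged.*

*(b) A set of $n$ instances has at most $(n+1)^\sigma$ labelings.*

*(c) The answers on any pool can be recovered with $O(\sigma^2\log N)$ queries.*

*(d) If the target is a uniformly random hypothesis of an $a$-star of size $N$, then $q$ queries to its instances identify the target with probability at most $(q+1)/N$.*

Thus $o(N)$ queries suffice on all pools if and only if $\sigma<\infty$.

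### 3.2 Factor Trees

**Definition 3 (Factor tree)** *A match factor is a test $\mathbb 1[\phi(x)=\psi(h)]$, and a threshold factor is a test $\mathbb 1[\phi(x)\le\psi(h)]$, for arbitrary functions $\phi$ and $\psi$ called keys. A factor tree is a binary decision tree with a factor at each internal node and an answer at each leaf. It computes $\mathcal H$ on a pool if every pair $(h,x)$ reaches a leaf marked $h(x)$.*

Every class has a tree of depth $\lceil\log N\rceil+\lceil\log c\rceil$, which spells out $x$ and then the answer. Section 4 shows that halfplanes need depth of this order. Our main result is that fast learning implies a much shallower tree.

**Theorem 4 (Structure theorem)** *Let $\mathcal H$ have $c$ answers and star index $\sigma<\infty$. On every pool of size $N$, it is computed by a tree of match factors of depth*
$$O\big((3\sigma)^{c+2}\sqrt{\log N}\big).$$

### 3.3 Constructing the Tree

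We describe the tree as a protocol between two parties, one holding $h$ and the other $x$. Each test tells them whether their keys are equal, and either party can send one bit with one test. After a successful test both know the common key, however long it is.

The parties maintain a commonly known rectangle $V\times P$ containing $(h,x)$. Given a sample $R\subset P$, a *committee* $\mathcal C\subset V$ contains one hypothesis for each labeling of $R$ realized in $V$. For every answer $a$, define the keys
$$\psi_a(h)=\{z\in R:h(z)=a\},\qquad \phi_a(x)=\bigcap_{g\in\mathcal C:\ g(x)=a}\psi_a(g), \tag{1}$$
where an empty intersection equals $R$.

Either outcome of comparing these keys gives progress. If they agree, the parties keep only the hypotheses with that key. After discarding the instances on which all of these answer $a$, this answer becomes rare. If the keys disagree for every answer that is not yet rare, the parties can pass to a rectangle with a smaller star index.

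Algorithm 1 carries this out with the parameters
$$k=16c\sigma\,2^{\lceil\sqrt{\log N}\rceil},\qquad e_j=2(3\sigma)^{c-j},\qquad \epsilon_j=k^{-e_j}\quad(1\le j\le c).$$
Here $N$ and $\sigma$ always refer to the original pool and class. All choices follow a fixed rule known to both parties.

**Algorithm 1** One phase of the factorization protocol

```
Input:  a rectangle V × P containing (h, x), with n = |P|
Output: h(x), or a subrectangle containing (h, x)
 1: T ← ∅                                    (the rare answers)
 2: for j = 1, ..., c do
 3:    R ← a smallest subset of P meeting every set
           {z ∈ P : f(z) = a ≠ f'(z)}, with f, f' ∈ V and a ∈ Y,
           that has more than ε_j·n elements
 4:    C ← a committee for R
 5:    P_out ← {z ∈ P : g(z) ∈ T for some g ∈ C}
 6:    if x ∈ P_out then return V × P_out
 7:    test φ_a(x) = ψ_a(h) for every a ∉ T
 8:    if all tests fail then
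 9:        agree on g' ∈ C, z ∈ R and a with h(z) = g'(x) = a ≠ g'(z)
10:        return {f ∈ V : f(z) = a} × {z' ∈ P : g'(z') = a}
11:    a ← the first answer whose test succeeded
12:    V ← {f ∈ V : ψ_a(f) = ψ_a(h)}
13:    if f(x) = a for all f ∈ V then return a
14:    P ← {z ∈ P : f(z) ≠ a for some f ∈ V};  T ← T ∪ {a}
15: end for
16: return V × P
```

**Lemma 5** *Algorithm 1 returns $h(x)$, or a rectangle with at most $n/k$ instances, or, at line 10, a rectangle whose star index is smaller than that of its input. Line 9 takes $O(\sigma e_1\log k)$ tests, and all other lines together take at most $c(c+2)$.*

Shrinking the pool is therefore cheap. The expensive outcome occurs at most $\sigma$ times, and the choice of $k$ balances the two.

### 3.4 Bounded Depth Is Impossible

One might hope for a bounded number of threshold factors, as in the binary case. This fails.

**Theorem 6** *For infinitely many $N$, there is a class on $N$ instances with $c=28$ and $\sigma\le162$ for which every tree of match and threshold factors has depth at least $(1-o(1))\log\log N$.*

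## 4. Consequences for Version Space Algorithms

In this section, we apply Theorem 4 to running time and to bounded-precision data. At each iteration, GBS needs the cut probabilities
$$p_{x,a}=\frac{\pi(\{h\in\mathcal V:h(x)=a\})}{\pi(\mathcal V)},$$
where $\pi$ is the prior and $\mathcal V$ is the version space. Direct evaluation takes time $MN$ for $M$ hypotheses.

**Corollary 7** *Fix a class with $\sigma<\infty$. Any $M$ hypotheses and $N$ instances have a representation of size $(M+N)2^{O(\sqrt{\log N})}$ from which all cut probabilities can be computed exactly with that many arithmetic operations. The representation is built once and serves every prior and version space.*

The theorem also limits what any feedback can do for halfplanes on a grid. Write $[L]=\{1,\dots,L\}$.

**Corollary 8** *Consider the labels $\mathbb 1[y\ge\alpha t+\beta]$, with instances $(t,y)\in[L]\times[2L^2]$ and parameters $(\alpha,\beta)\in[L]\times[L^2+1]$. Every match tree computing them has depth $\Omega(\log L)$. Hence every $c$-valued feedback that determines them has star index at least $(\log L)^{\Omega(1/c)}$, for fixed $c$ and large $L$.*

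The bound is tight up to its exponent. Appending an independent random bit to each label gives $\sigma=O(\log L)$, since a star of size $s$ requires $s(s-1)$ equal bits and there are only $L^{O(s)}$ candidates. Such feedback merely hashes the parameters, and the next section shows that no feedback works for all precisions at once.

## 5. An Exact Criterion for Semialgebraic Classifiers

We now ask the learner to recover only the final labels, and drop the requirement that the feedback itself be learnable.

Let $h_\theta(x)\in\{-,+\}$, where $\theta$ and $x$ range over open sets $\Theta\subset\mathbb R^m$ and $\mathcal X\subset\mathbb R^d$. A pair $(\theta,x)$ is *strict* if the label is constant in a neighborhood of it. We assume that the target forms a strict pair with every pool instance, so that ties play no role.

**Definition 9 (Annotation)** *An annotation is a function $E$ from $\Theta\times\mathcal X$ to a finite set such that, on strict pairs, $h_\theta(x)$ is a function of $E(\theta,x)$. Querying $x$ returns $E(\theta^*,x)$.*

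Subspatial labels, confidence grades and signs of derivatives, each given with the label, are annotations. We assume no regularity of $E$, not even measurability.

### 5.1 Curved Boundaries

**Definition 10 (Curved family)** *Write $x=(u,y)$ with $y\in\mathbb R$, after permuting coordinates if necessary. A family is curved if, near some pair $(\theta_0,(u_0,g(\theta_0,u_0)))$, the two labels are separated by a smooth graph $y=g(\theta,u)$, and for some direction $v$ the vectors*
$$\nabla_\theta g(\theta_0,u_0)\quad\text{and}\quad\partial_v\nabla_\theta g(\theta_0,u_0)$$
*are linearly independent. Here $\partial_v$ differentiates in $u$.*

Informally, the parameters can tilt the boundary independently of shifting it.

**Theorem 11** *For every curved family, every annotation and every $N\geq2$, there are a pool of $N$ instances and $N$ targets, all strict on it, with the following property. If the target is drawn uniformly, a learner making $q$ queries recovers the labels with probability at most $(q+1)/N$.*

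### 5.2 The Classification

**Definition 12 (Threshold-bounded family)** *A semialgebraic family is threshold-bounded if there are dense open semialgebraic sets $\Theta_0\subset\Theta$ and $\mathcal X_0\subset\mathcal X$, continuous semialgebraic features $\phi_1,\dots,\phi_K:\mathcal X_0\to\mathbb R$, and semialgebraic cut-offs $\psi_1,\dots,\psi_K:\Theta_0\to\mathbb R$ with the following property. For each $\theta\in\Theta_0$, the set*
$$B_\theta=\bigcup_{l=1}^K\{x\in\mathcal X_0:\phi_l(x)=\psi_l(\theta)\}$$
*is nowhere dense, and strict instances in the same connected component of $\mathcal X_0\setminus B_\theta$ have the same label.*

**Theorem 13 (Classification)** *For a semialgebraic family, the following are equivalent:*

*(a) Some annotation allows every pool to be labeled with $o(N)$ queries and success probability $2/3$.*

*(b) The family is not curved.*

*(c) The family is threshold-bounded.*

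*(d) An annotation consisting of the label and finitely many threshold answers allows every pool to be labeled deterministically with $O(\log N)$ queries.*

Thus, whenever any per-instance feedback helps, subspatial labels for one-dimensional thresholds already do.

**Example.** Boxes and axis-parallel decision trees of bounded size are threshold-bounded. So are conjunctions of unknown bounds on known features, such as differences of attributes or the distance to a known center. Halfplanes and discs with unknown centers are curved.

Theorem 11 also covers the Gaussian kernel $\kappa$ on $d\ge2$ attributes. Take the score $b+\alpha_1\kappa(c_1,x)+\alpha_2\kappa(c_2,x)$ with $c_1\ne c_2$, at $b=0$ and $\alpha_1=-\alpha_2\ne0$. The boundary is the bisector of $c_1$ and $c_2$. Along it, $\nabla_\theta g$ is proportional to $(1,\kappa(c_1,x),\kappa(c_1,x))$, whose direction varies. The gains of factorized kernel learners must therefore come from properties of the data or the target.

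## 6. Conclusion

We showed that finite per-instance feedback gives distribution-free savings only in the presence of a factorization. For arbitrary classes, the factorization is a shallow tree, and it also makes exact bisection fast. For semialgebraic classifiers, it is a finite list of thresholds containing the decision boundary.

Two questions remain open. The optimal depth in Theorem 4 lies between $\log\log N$ and $\sqrt{\log N}$. We also do not know a structure theorem for arbitrary classes when only the final label must be learned.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

(a) Take a minimal $S_0=\{x_1,\dots,x_s\}$ with the stated property. For each $i$, some $h_i$ answers $a$ on $S_0\setminus\{x_i\}$ but not on all of $S$. Hence $h_i(x_i)\ne a$, and we have an $a$-star. The definition of a star is symmetric in instances and hypotheses, which gives the second statement.

(b) Apply (a) to each set $\{x:h(x)=a\}$. The resulting subsets determine the labeling, and there are at most $\prod_a(n+1)^{\sigma_a}$ choices for them.

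(c) Let $f$ be the plurality vote of the current version space. Apply (a) to each set $\{x:f(x)=a\}$, and query the at most $\sigma$ resulting instances. If all answers agree with $f$, the target equals $f$. Otherwise the version space is at least halved. Now use (b).

(d) Fix the learner's coins and answer $a$ to every query. This run coincides with the run on $h_i$ whenever $x_i$ is not queried. It queries at most $q$ instances and names at most one target. ∎

### A.2 Proof of Lemma 5

*Sample sizes.* In round $j$, draw $k^{e_j+1}/2$ independent uniform points from $P$. Since $|P|\le n$, each set in line 3 is missed with probability at most $\exp(-k/2)$. By Lemma 2(b), there are at most $c(N+1)^{2\sigma}$ such sets. As $\ln(N+1)\le2\cdot2^{\sqrt{\log N}}$, our choice of $k$ gives $c(N+1)^{2\sigma}\exp(-k/2)<1$. Therefore
$$|R|+1\le k^{e_j+1},\qquad|\mathcal C|\le k^{\sigma(e_j+1)}. \tag{2}$$

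*Successful tests.* Suppose that $a$ joins $T$ in round $j$. We claim that from then on
$$|\{z\in P:f(z)=a\}|\le\sigma\epsilon_jn\quad\text{for all }f\in V. \tag{3}$$
After line 12, Lemma 2(a) gives $f_1,\dots,f_s\in V$, with $s\le\sigma$, such that an instance receiving $a$ from all of them receives $a$ from all of $V$. Line 14 removes those instances. The set in (3) is thus covered by the sets $\{z:f(z)=a\ne f_i(z)\}$. Each of these misses $R$, because $\psi_a(f)=\psi_a(f_i)$, and so has at most $\epsilon_jn$ elements. This proves (3), which is preserved as $V$ and $P$ shrink.

*Small pools.* The set $P_{\rm out}$ is empty in round 1. For $j\ge2$, use (2), (3) and the fact that the $\epsilon_j$ increase:
$$|P_{\rm out}|\le|\mathcal C|\,c\sigma\epsilon_{j-1}n\le k^{\sigma(e_j+1)+1-e_{j-1}}\,n\le n/k.$$
The last step holds because $e_{j-1}=3\sigma e_j\ge\sigma(e_j+1)+2$. If line 16 is reached, then $T=\mathcal Y$. Summing (3) over the answers, with $f=h$, gives $|P|\le c\sigma k^{-2}n\le n/k$.

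*Failed tests.* Suppose that line 9 is reached. Let $g\in\mathcal C$ agree with $h$ on $R$, and put $a=g(x)$. Since $x\notin P_{\rm out}$, we have $a\notin T$. By (1),
$$\phi_a(x)\subseteq\psi_a(g)=\psi_a(h).$$
The test for $a$ failed, so there is some $z\in\psi_a(h)\setminus\phi_a(x)$. By (1) again, some $g'\in\mathcal C$ has $g'(x)=a\ne g'(z)$.

To agree on these, the holder of $h$ sends $g$, and the holder of $x$ replies with $g'$ and $z$. Both then know $a=g(z)$. By (2), this takes $O(\sigma e_1\log k)$ bits.

The rectangle of line 10 contains $(h,x)$. All its hypotheses answer $a$ at $z$, and $g'$ answers $a$ on all its instances, while $g'(z)\ne a$. Every $a$-star inside it therefore extends by $(g',z)$ to a larger $a$-star of the input rectangle. Hence $\sigma_a$ decreases, and no other term of the index can increase.

Finally, lines 6, 7 and 13 use at most $c+2$ tests per round. Every other update is known to both parties. ∎

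### A.3 Proof of Theorem 4

Repeat Algorithm 1, starting from the whole class and pool, until it returns an answer. The pool always contains $x$, so at most $\log N/\log k\le\sqrt{\log N}$ phases shrink it by a factor $k$. At most $\sigma$ phases reach line 9. The number of tests is therefore
$$O\big(c^2(\sqrt{\log N}+\sigma)+\sigma^2e_1\log k\big).$$
Any pair with answer $b$ is an $a$-star for each $a\ne b$, so $c\le\sigma+1$. Also $\log k=O(\sigma\sqrt{\log N})$. The total is $O((3\sigma)^{c+2}\sqrt{\log N})$.

Pad all runs to the same length, and let the holder of $x$ spell out the answer with $\lceil\log c\rceil$ further tests. A party's next key depends only on its own input and the previous outcomes. Each sequence of outcomes thus specifies a single match factor, with keys defined arbitrarily on inputs that cannot produce that sequence. These factors form the tree. ∎

### A.4 Proof of Theorem 6

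We use a dense point-box incidence graph without 4-cycles, of the kind introduced by Chazelle (1990), built here from the nets of Faure (1982). We then count its subgraphs.

Let $m\ge2$, and let $p\in[m^2,2m^2]$ be prime. The instances are the $N=p^m$ polynomials over $\mathbb F_p$ of degree less than $m$. The hypotheses are the residue classes modulo the polynomials
$$z^{i_0}(z-1)^{i_1}(z-2)^{i_2},\qquad i_0+i_1+i_2=m-1.$$
There are $w=\binom{m+1}2\le p$ moduli. Hence there are at most $N$ hypotheses, and exactly $wN$ pairs in which the instance belongs to the class. Two distinct moduli have a least common multiple of degree at least $m$, so two distinct classes share at most one instance.

For $r=0,1,2$, order the instances lexicographically by their coefficients in increasing powers of $z-r$. A congruence modulo $(z-r)^{i_r}$ defines an interval in this order. The answer records, for each $r$, whether the instance is before, inside or after the interval. When it is inside all three, we instead assign one of two special answers, arbitrarily. This gives $2^{wN}$ classes with $28$ answers.

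Each of the $26$ ordinary answers is a conjunction of six threshold factors. In a star, every diagonal pair violates one of them. Two diagonal pairs cannot violate the same one, since that would give
$$\phi(x_i)>\psi(h_i)\ge\phi(x_j)>\psi(h_j)\ge\phi(x_i). \tag{4}$$
A star of size $4$ for a special answer would give two classes sharing two instances. Thus $\sigma\le26\cdot6+2\cdot3=162$.

Any factor can be given keys in $[2N]$. The trees of depth $D$ therefore compute at most $2^{O(2^DN\log N)}$ classes. To compute all of ours, we need $2^D=\Omega(m^2/\log N)$. Since $m=\Theta(\log N/\log\log N)$, the theorem follows. ∎

### A.5 Proofs of Corollaries 7 and 8

The indicator of a leaf is a product of terms $f$ and $1-f$, where each $f$ is a match factor. A product of match factors is a match factor, with tuples as keys. Expanding over all leaves of a tree of depth $D$ writes the matrices $\mathbb 1[h(x)=a]$ as signed sums of at most $3^D$ match factors in total.

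For Corollary 7, store the keys of these factors. For each factor, add up the weights of the hypotheses in $\mathcal V$ by key, and look up the total for each instance. This takes $O(3^D(M+N))$ operations.

For Corollary 8, we use the standard trace norm argument (see Cheung et al., 2025). Let $I$ be the $L^3\times2L^3$ matrix $\mathbb 1[y=\alpha t+\beta]$, with $\beta\le L^2$. It is the difference of two submatrices of the label matrix, and hence a signed sum of at most $2\cdot3^D$ match factors. Each of these is a direct sum of all-ones blocks, padded with zeros, so its trace norm is at most $\sqrt2L^3$.

Each line has $L$ points, each point is on at most $L$ lines, and two lines share at most one point. The singular values of $I$ thus satisfy $\sum s_i^2=L^4$ and $\sum s_i^4\le2L^5$. By Hölder's inequality,
$$\sum s_i\ge\frac{(\sum s_i^2)^{3/2}}{(\sum s_i^4)^{1/2}}\ge\frac{L^{7/2}}{\sqrt2}.$$
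Therefore $3^D\ge\sqrt L/4$. A tree for the feedback also computes the labels, so Theorem 4 gives $(3\sigma)^{c+2}=\Omega(\sqrt{\log L})$. ∎

### A.6 Proof of Theorem 11

We first treat points and lines.

**Lemma 14** *For all $c$ and $N$, there is a finite configuration of points and non-vertical lines, with no point on a line, that has the following property. Every $c$-coloring of its line-point pairs admits $\ell_1,\dots,\ell_N$ and $x_1,\dots,x_N$ such that $x_j$ is above $\ell_i$ exactly when $i=j$, and all pairs $(\ell_i,x_j)$ with $i\ne j$ have the same color.*

**Proof** By Ramsey's theorem, choose $n$ so that every $c$-coloring of the pairs of $[n]$ has a monochromatic set of size $N$. Let $U$ be large. For $A,B\subset[U]$ of sizes $n$ and $n-1$, put $\alpha_r=\sum_{z\in A}z^r$ and $\beta_r=\sum_{z\in B}z^r$. Define
$$\ell_A(t)=2\alpha_1t-\alpha_1^2+\alpha_2,\qquad x_B=(\beta_1,\ \beta_1^2+\beta_2+1).$$
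The height of $x_B$ above $\ell_A$ is $\Delta+1$, where
$$\Delta=(\alpha_1-\beta_1)^2-(\alpha_2-\beta_2).$$
Since $\Delta$ is even, there are no incidences. If $B\subset A$, then $\Delta=0$ and the point is above the line.

Suppose instead that the symmetric difference is $z_0<\dots<z_{2l}$, with $l\ge1$, where the even-indexed terms lie in $A$ and the others in $B$. Then
$$\Delta=\Big(\sum_r(-1)^rz_r\Big)^2-\sum_r(-1)^rz_r^2.$$
This expression vanishes for $z_0$ alone. Appending $z_{2r-1},z_{2r}$ changes it by $2(z_{2r}-z_{2r-1})(s-z_{2r-1})$, where $s\le z_{2r-2}$ is the preceding alternating sum. Hence $\Delta\le-2$, and the point is below the line.

The *type* of $(A,B)$ is the word that lists $A\cup B$ in increasing order, writing $\mathsf A$, $\mathsf B$ or $\mathsf C$ for an element in $A$ only, in $B$ only, or in both. There are finitely many types. For large $U$, the hypergraph Ramsey theorem gives integers
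$$q_1<a_1<b_1<q_2<\dots<a_{n-1}<b_{n-1}<q_n$$
such that, for subsets of these, the color of $(\ell_A,x_B)$ depends only on the type. Set
$$B_i=\{a_r:r<i\}\cup\{b_r:r\ge i\},\qquad A_i=B_i\cup\{q_i\}.$$
For $i<j$, the types of $(A_i,B_j)$ and $(A_j,B_i)$ are, respectively,
$$\mathsf C^{i-1}\,\mathsf A(\mathsf{BA})^{j-i}\,\mathsf C^{n-j}\quad\text{and}\quad\mathsf C^{i-1}\,(\mathsf{AB})^{j-i}\mathsf A\,\mathsf C^{n-j}.$$
These are the same word. The two pairs therefore have the same color, and in both the point is below the line. Give $\{i,j\}$ this color, and take a monochromatic set of $N$ indices. ∎

Now consider a curved family. Choose $\eta_0,\eta_1\in\mathbb R^m$ dual to the two vectors in Definition 10. For small $\delta>0$, map a line $\ell(t)=b+at$ and a point $(t,y)$ to
$$\theta=\theta_0+\delta^3b\,\eta_0+\delta^2a\,\eta_1,\qquad x=\big(u,\ g(\theta_0,u)+\delta^3y\big),\quad u=u_0+\delta tv.$$
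By Taylor's theorem,
$$g(\theta,u)-g(\theta_0,u)=\delta^3(b+at)+O(\delta^4).$$
For small $\delta$, all pairs from the configuration of Lemma 14 are therefore strict, and their labels record the sign of $y-\ell(t)$.

Color these pairs by the annotation and apply Lemma 14. The diagonal pairs have a different label from the others, and hence a different color. We obtain a star of size $N$ in which the labels identify the target. Lemma 2(d) finishes the proof. ∎

### A.7 Proof of Theorem 13

We use standard facts about semialgebraic sets (Bochnak et al., 1998): quantifier elimination, analytic stratification, Sard's theorem, the fiber dimension formula, and uniform bounds on the number of connected components in a family.

The implication (d) ⇒ (a) is immediate, and (a) ⇒ (b) follows from Theorem 11.

**(b) ⇒ (c).** The set $Z$ of non-strict pairs has dimension at most $m+d-1$, so it lies in the zero set of a nonzero polynomial $Q$. Outside a relatively closed semialgebraic subset $Z'$ of dimension at most $m+d-2$, it is locally an analytic hypersurface. By enlarging $Z'$, we may assume that the $\theta$-component of its normal is locally either identically zero or nowhere zero.

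There is a dense open semialgebraic set $\Theta_0$ of parameters $\theta$ satisfying three conditions:

- $Q(\theta,\cdot)$ is not the zero polynomial;
- the fiber $Z'_\theta$ has dimension at most $d-2$;
- $\theta$ is a regular value of the projection $Z\setminus Z'\to\Theta$.

Let $S$ consist of the points of $Z\setminus Z'$ over $\Theta_0$ at which the two sides have different labels. Near each of its points, $S$ is a graph $y=g(\theta,u)$.

We claim that only finitely many distinct germs of the hypersurfaces $S_\theta$ pass through any given $x$. Locally, either $\nabla_\theta g\equiv0$, or $\nabla_\theta g\ne0$ and, by (b), its direction does not depend on $u$. Move $\theta$ along a smooth path on which $(\theta,x)\in S$. The velocity is orthogonal to $\nabla_\theta g(\theta,u)$, and hence to $\nabla_\theta g(\theta,u')$ for all nearby $u'$. The germ of $S_\theta$ at $x$ is therefore locally constant on the manifold $\{\theta:(\theta,x)\in S\}$. This manifold has finitely many components, which proves the claim.

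Each germ is analytic of dimension $d-1$. It lies in the zero set of exactly one irreducible real factor $p$ of $Q(\theta,\cdot)$, normalized to have leading coefficient $1$. Let $J$ be the semialgebraic set of pairs $(p,x)$ that arise in this way, and let $\Gamma$ be its projection to the polynomials.

The fibers of $J$ over $x$ are finite, so $\dim J\le d$. Its fibers over $\Gamma$ have dimension $d-1$. Hence $\dim\Gamma\le1$, and there is a semialgebraic injection $\tau:\Gamma\to(0,1)$.

List the values $\tau(p)$ with $(p,x)\in J$ in increasing order as $\phi_1(x),\phi_2(x),\dots$, padding with the value $2$. List the values $\tau(p)$ that arise from $S_\theta$ as $\psi_1(\theta),\psi_2(\theta),\dots$, padding with the value $3$. Both lists have bounded length. Let $\mathcal X_0$ be a dense open semialgebraic set on which the $\phi_i$ are continuous, and use all pairs $(\phi_i,\psi_j)$ as features and cut-offs. Then
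$$S_\theta\cap\mathcal X_0\subseteq B_\theta\subseteq\{x:Q(\theta,x)=0\},$$
so $B_\theta$ is nowhere dense.

A component of $\mathcal X_0\setminus B_\theta$ stays connected after removing $Z'_\theta$, which has codimension at least $2$ and contains no strict instance. Near each remaining point, all strict pairs have a single label. This label is locally constant, and hence constant on the component. This proves (c).

**(c) ⇒ (d).** Call a pair *generic* if it is strict, $\theta\in\Theta_0$ and $x\in\mathcal X_0\setminus B_\theta$. The remaining pairs form a semialgebraic set with empty interior, which is therefore nowhere dense. On generic pairs, define
$$E_0(\theta,x)=\big(h_\theta(x),\ \mathbb 1[\phi_1(x)\le\psi_1(\theta)],\dots,\mathbb 1[\phi_K(x)\le\psi_K(\theta)]\big).$$
Let $C$ bound the number of components of $\phi^{-1}(G)$ over all open, possibly unbounded, boxes $G\subset\mathbb R^K$, where $\phi=(\phi_1,\dots,\phi_K)$.

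We claim that a star of $E_0$ made of generic pairs has size at most $K+C$. By the argument in (4), each threshold answer differs from its off-diagonal value at no more than one diagonal pair. After deleting at most $K$ indices, all pairs $(\theta_i,x_j)$ have the same threshold answers.

For each $i$, these answers specify an open orthant with corner $(\psi_l(\theta_i))_l$. Let $G$ be the intersection of these orthants. Then $\phi^{-1}(G)$ contains every $x_j$ and avoids every $B_{\theta_i}$. If more than $C$ indices remain, two instances $x_i,x_j$ lie in one component of $\phi^{-1}(G)$. This gives $E_0(\theta_i,x_i)=E_0(\theta_i,x_j)$, contradicting the definition of a star.

It remains to cover the non-generic pairs. The sets obtained from a neighborhood of $0$ in $\mathbb R^{m+d}$ by deleting a nowhere dense set have the finite intersection property. Let $\mathcal U$ be an ultrafilter containing them, and put
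$$E(\theta,x)=\lim_{(\eta,\xi)\to\mathcal U}E_0(\theta+\eta,x+\xi).$$
On strict pairs, the first coordinate of $E$ is the label. On any finite set of pairs, $E$ agrees with a single shift of $E_0$ that makes all those pairs generic. Its other coordinates are therefore thresholds on every finite set, and its star index is at most $2^{K+1}(K+C)$. Lemma 2(c) gives (d). ∎
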